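\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\boldsymbol{\ell}}
\DeclareMathOperator{\coval}{coval}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\stb}{st}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Po}{Po}

\title{Admissibility in Dense Random Strength-based Argumentation:\\
Thresholds and Typical Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

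\begin{document}
\maketitle

\begin{abstract}
In a Strength-based Argumentation Framework (StrAF), several weak arguments may
form an accrual and defeat a stronger one. Each semantics has a strong and a weak
variant, and algorithms for both have been evaluated on random graphs. We ask
which extensions such random StrAFs possess. We draw the strengths of $n$
arguments independently from a fixed distribution on finitely many (at least two)
positive values. Attacks appear independently with a constant probability
$p\in(0,1)$, and self-attacks with a constant probability $\rho<1$. Strengths are
aggregated by the sum, or by another monotone operator under which enough weak
arguments defeat a strong one. We show that the two variants behave very
differently. The weak semantics have a threshold at $\rho=p$, whatever the
distribution of strengths. With high probability there are $n^{\gamma+o(1)}$ weak
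stable extensions if $\rho<p$, for an explicit $\gamma>0$, and the empty set is
the only admissible set if $\rho\geq p$. The strong semantics depend on the
proportion of strongest arguments and have three phases, which we determine
including their boundaries. In the middle phase, the probability that a non-empty
extension exists oscillates between $0$ and $1$. Finally, for the sum, strengths
$1,\dots,m$ and $\rho<p$, almost all weakly admissible sets are stable and contain
$\Theta((\log n)^{i/m})$ arguments of strength $i$.
\end{abstract}

\section{Introduction}
Abstract argumentation \cite{Dung95} describes a debate by a directed graph, and
its possible outcomes by sets of vertices called extensions. Strength-based
Argumentation Frameworks (StrAFs) \cite{Rossit21} add a number to each argument. An
attack on a stronger argument then fails, unless enough attackers join forces in an
accrual. One may either forbid or tolerate failed attacks inside an extension,
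which gives a strong and a weak variant of each semantics. Bacquey, Mailly,
Moraitis and Rossit \cite{Bacquey22} developed the admissibility-based semantics of
StrAFs and obtained the same worst-case complexity bounds for both variants. They
tested their algorithms on random instances, including Erd\H{o}s--R\'enyi graphs
with random strengths, with densities chosen so as not to preclude non-empty
extensions. This leads to a question that, to our knowledge, has not been raised:
\emph{when does a large random StrAF have a non-empty extension, and which
arguments does such an extension contain?}

The closest earlier work concerns graphs without strengths or self-attacks. There,
stable extensions are the kernels of the reversed graph. Fernandez de la Vega
\cite{Vega90} proved that a random digraph with a constant arc probability has a
kernel with probability tending to $1$, and Tomescu \cite{Tomescu90} proved this
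for the uniform distribution. Le Bars \cite{LeBars98,LeBars02} designed variants of
the kernel property that have no limiting probability, in order to refute zero-one
laws. Random argumentation frameworks have also been studied experimentally
\cite{Bistarelli14}, and a sparse model of the related negative two-literal logic
programs is analysed in \cite{Wang15}. None of these works involves collective
defeat.

In this paper we answer the question for constant attack probabilities and a fixed
distribution on finitely many strengths. We allow the sum, and more generally the
aggregation operators described in Section~\ref{sec:model}. We first show that the
strong semantics are governed by the proportion of strongest arguments. If it is
small, the only strongly admissible set is empty, and in an intermediate range
there is no limiting probability. The phenomenon found by Le Bars thus occurs for
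an existing semantics, already under the uniform distribution on StrAFs with
strengths in $\{1,2\}$ and no self-attacks. We then show that, with at least two
strengths, accrual removes both effects from the weak semantics. Weak stable
extensions exist with high probability exactly when self-attacks are less likely
than other attacks. For the sum and strengths $1,\dots,m$ we also determine their
typical composition. The generator described in \cite{Bacquey22} lies exactly at
the threshold, where we prove that asymptotically only the empty set is admissible.

Like the work on kernels, and earlier work on cliques \cite{Bollobas76}, our proofs
use the first and second moment methods. The new ingredient is a description of
weak extensions by a process that runs from the weakest arguments to the strongest,
in which a few weak members regulate the number of undefeated strong arguments.

\section{Background Notions}
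A \emph{StrAF} is a triple $\langle\A,\R,\s\rangle$, where $\A$ is a finite set of
arguments, $\R\subseteq\A\times\A$ is the attack relation, and $\s$ gives each
argument a strength, here a positive integer. An \emph{accrual} attacking $a$ is a
non-empty set $\kappa$ of attackers of $a$. Its collective strength
$\coval(\kappa)$ is obtained by applying an aggregation operator $\oplus$ to the
multiset of strengths of its members. It \emph{defeats} $a$ if
$\coval(\kappa)\geq\s(a)$.

It is convenient to express the semantics of \cite{Rossit21,Bacquey22} through the
set of arguments that $S\subseteq\A$ leaves undefeated:
\[
U(S)=\{a\in\A \mid \text{no accrual } \kappa\subseteq S \text{ defeats } a\}.
\]
The map $U$ reverses inclusion. A set $S$ \emph{defends} $a$ if every accrual that
defeats $a$ has a member outside $U(S)$, that is, if $a\in U(U(S))$.

\begin{definition}[Semantics \cite{Rossit21,Bacquey22}]
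A set $S\subseteq\A$ is \emph{strongly conflict-free} if
$\R\cap(S\times S)=\emptyset$, and \emph{weakly conflict-free} if
$S\subseteq U(S)$.\footnote{This is the condition encoded in \cite{Bacquey22}. The
formulation by defeats between accruals is equivalent when every argument attacks
some argument, which holds with probability tending to $1$ in our model.}
A strongly (resp.\ weakly) conflict-free set $S$ is
\begin{itemize}
\item \emph{strongly (resp.\ weakly) admissible} if $S\subseteq U(U(S))$;
\item a \emph{strong (resp.\ weak) stable extension} if $S=U(S)$.
\end{itemize}
The \emph{preferred extensions} of either variant are its $\subseteq$-maximal
admissible sets. A \emph{weak complete extension} is a weakly admissible set
containing every argument it defends. A \emph{strong complete extension} is a
strongly admissible set $S$ containing every argument $a$ that it defends and for
which $S\cup\{a\}$ is strongly conflict-free.
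\end{definition}

We write $\ad_X$, $\co_X$, $\pr_X$ and $\stb_X$ for these families, with $X=S$ for
strong and $X=W$ for weak. From \cite{Rossit21,Bacquey22} we use that, for both
variants,
\begin{equation}\label{eq:inclusions}
\stb_X\subseteq\pr_X\subseteq\co_X\subseteq\ad_X\subseteq\ad_W
\qquad\text{and}\qquad \pr_X\neq\emptyset .
\end{equation}
In particular, a non-empty complete or preferred extension exists iff
$\ad_X\neq\{\emptyset\}$.

\begin{example}
Let $\oplus=\sum$ and $\A=\{a,b,c\}$, with strengths $1,1,2$ and attacks $(a,c)$
and $(b,c)$. Then $U(\{a,c\})=\A$, so $\{a,c\}$ is weakly conflict-free, although
it contains an attack. It is not admissible, because $U(\A)=\{a,b\}$. The set
$\{a,b\}$ is stable in both variants.
\end{example}

\section{Random StrAFs}
We now introduce the model, and establish the estimates that are common to the
strong and weak semantics.

\subsection{The Model}\label{sec:model}
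\begin{definition}[Random StrAF]
Fix strengths $0<s_1<\dots<s_m$, positive probabilities $\alpha_1,\dots,\alpha_m$
with sum $1$, and numbers $p\in(0,1)$ and $\rho\in[0,1)$. The \emph{random StrAF}
has $n$ arguments. Each receives the strength $s_i$ with probability $\alpha_i$,
and is then said to have \emph{level} $i$. Each pair $(a,b)$ with $a\neq b$ is an
attack with probability $p$, and each pair $(a,a)$ with probability $\rho$. All
these choices are independent.
\end{definition}

Except in Proposition~\ref{prop:max}, $\oplus$ is any fixed operator such that:
\begin{description}
\item[(A1)] a single strength aggregates to itself;
\item[(A2)] adding a strength to a multiset never decreases the aggregate;
\item[(A3)] for some integer $h\geq1$, every multiset of $h$ strengths from
$\{s_1,\dots,s_m\}$ aggregates to at least $s_m$.
\end{description}
The sum satisfies these conditions with $h=\lceil s_m/s_1\rceil$. We put
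\[
q=1-p,\qquad r=\frac pq,\qquad L=\log_{1/q}n,\qquad
\tau=\frac{1-\rho}{1-p},\qquad \gamma=1-\frac{\ln(1-\rho)}{\ln(1-p)},
\]
so that $\tau^L=n^\gamma$. Asymptotic notation refers to $n\to\infty$, possibly
along a subsequence, and constants may depend on all the fixed parameters. An event
holds \emph{with high probability} (w.h.p.) if its probability tends to $1$. It
\emph{oscillates} if its probability has lower limit $0$ and upper limit $1$.

Let $n_i$ be the number of arguments of level $i$. By Chebyshev's inequality,
w.h.p.\ $|n_i-\alpha_in|\leq n^{2/3}$ for all $i$. In the lemmas and proofs we
condition on a strength function with this property, and all estimates are uniform
in this function. We use two kinds of independence throughout. The attacks
\emph{on} distinct arguments are independent, and so are the attacks \emph{from}
disjoint sets.

The \emph{profile} of a set is the vector $\bk=(k_1,\dots,k_m)$ that counts its
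members of each level. We write $|\bk|=\sum_i k_i$, and $\be_j$ for the $j$-th unit
vector. Let $C_i$ consist of $\mathbf 0$ and the profiles whose collective strength
is less than $s_i$. By (A1)--(A3), every $\bc\in C_i$ satisfies $|\bc|<h$ and
$c_j=0$ for $j\geq i$. Moreover $\be_j\in C_i$ for $j<i$, and $C_i\subseteq C_m$.
Define
\[
P_i(\bk)=\sum_{\bc\in C_i}\ \prod_{j<i}\binom{k_j}{c_j}r^{c_j},
\qquad \pi_i(\bk)=q^{|\bk|}P_i(\bk).
\]
Then $1\leq P_i\leq P_m$, and \emph{$P_i$ depends only on $k_1,\dots,k_{i-1}$}. By
(A2), an argument $a$ of level $i$ lies in $U(S)$ iff the profile of its attackers
in $S$ lies in $C_i$. Hence, if $S$ has profile $\bk$,
\begin{equation}\label{eq:survival}
\Prob(a\in U(S))=
\begin{cases}\pi_i(\bk)&\text{if } a\notin S,\\
\tau\,\pi_i(\bk)&\text{if } a\in S.\end{cases}
\end{equation}
In the second case one factor $q$ is replaced by $1-\rho$, since a self-attack
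always succeeds.

\begin{lemma}\label{lem:basic}
Let $\theta=(1+q)/2$. There are constants $\delta>0$ and $K$ such that, for all
levels $i,j$ and profiles $\bk,\bl$:
\begin{enumerate}
\item $\pi_i(\bk+\bl)\leq\pi_i(\bk)\pi_i(\bl)\leq\pi_i(\bk)$;
\item if $|\bl|\geq h$, then $\pi_i(\bl)=O(|\bl|^{h-1}q^{|\bl|})$ and
$\pi_i(\bl)\leq e^{-\delta|\bl|}$;
\item if $k_j\geq K$, then $\pi_i(\bk+\be_j)\leq\theta\,\pi_i(\bk)$.
\end{enumerate}
\end{lemma}

\begin{proof}
An argument undefeated by a disjoint union is undefeated by both parts, and these
two events are independent. This gives item 1. Next, $\pi_i(\bl)$ is at most the
probability of fewer than $h$ successes in $|\bl|$ trials of probability $p$. For
$|\bl|\geq h$ this probability is less than $1$, and it is
$O(|\bl|^{h-1}q^{|\bl|})$. This gives item 2. Finally, if $k_j\geq h$, increasing
$k_j$ by one multiplies each term of $P_i$ by at most $(k_j+1)/(k_j+1-h)$, which is
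less than $\theta/q$ for large $k_j$.
\end{proof}

\subsection{Expected Number of Extensions}
Put $\lambda_t=nq^t$. We call a profile $\bk$ \emph{central} if
$\lambda_{|\bk|}\geq L^{-h}$ and $n\pi_m(\bk)\leq L^3$. The size of a central
profile belongs to
\[
\T=\{t\in\mathbb N\mid L^{-h}\leq\lambda_t\leq L^3\}.
\]
Every $t\in\T$ satisfies $t=L+O(\log L)$ and $\tau^t=n^\gamma e^{O(\log L)}$. Thus
$|\T|=O(\log L)$, and there are at most $L^{O(1)}$ central profiles.

\begin{lemma}[Size of Admissible Sets]\label{lem:central}
W.h.p., every weakly conflict-free set $S$ satisfies $\lambda_{|S|}\geq L^{-h}$,
and every non-empty weakly admissible set has a central profile.
\end{lemma}

\begin{proof}
Let $t$ be the least integer with $\lambda_t<L^{-h}$. For $|\bk|=t$,
Lemma~\ref{lem:basic} gives $n\pi_m(\bk)=O(1/L)$. By \eqref{eq:survival}, the
expected number of weakly conflict-free sets of size $t$ is at most
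$(O(1/L))^t=o(1)$. Weak conflict-freeness is inherited by subsets, so the first
claim follows.

Now let $S$ have profile $\bk$, with $1\leq|\bk|\leq2L$ and $n\pi_m(\bk)>L^3$. Fix
$a\in S$ and let $D=U(S)\setminus S$. The set $D$ is independent of the attacks on
$a$, and admissibility requires $a\in U(D)$. By Lemma~\ref{lem:basic}, the
probability that $S$ is weakly admissible is at most
\[
e^{\delta h}\,\E\big[e^{-\delta|D|}\big]\leq
e^{\delta h}\big(1-(1-e^{-\delta})\pi_m(\bk)\big)^{n_m-2L}=e^{-\Omega(L^3)}.
\]
There are only $e^{O(L^2)}$ such sets $S$, so w.h.p.\ none is weakly admissible.
\end{proof}

Write $\Po(\nu;j)=e^{-\nu}\nu^j/j!$ for the Poisson probabilities. For a profile
$\bk$ of size $t$, define
\[
\nu_i(\bk)=\alpha_in\pi_i(\bk)=\alpha_i\lambda_tP_i(\bk),\qquad
\nu(\bk)=\sum_i\nu_i(\bk),\qquad
w(\bk)=\prod_i\Po(\nu_i(\bk);k_i).
\]
Once $t$ is fixed, $\nu_i$ depends only on $k_1,\dots,k_{i-1}$. So $w(\bk)$ is the
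probability of obtaining $\bk$ in a process that draws $k_1$, then $k_2$, and so on
up to $k_m$, each from a Poisson distribution determined by the previous draws. Let
$\mu_X(\bk)$ be the expected number of members of $\stb_X$ with profile $\bk$.

\begin{lemma}[First Moment]\label{lem:first}
The following hold uniformly over central profiles $\bk$, where $t=|\bk|$.
\begin{enumerate}
\item $\mu_W(\bk)\sim\tau^tw(\bk)$ and
$\mu_S(\bk)\sim\tau^te^{-\nu(\bk)}\prod_i(\alpha_i\lambda_t)^{k_i}/k_i!$.
\item For $X\in\{S,W\}$, the expected number of members of $\ad_X$ with profile
$\bk$ is at most $L^{O(1)}\mu_X(\bk)$.
\item If $k_i\geq K$ for all $i$, the expected number of members of
$\ad_W\setminus\stb_W$ with profile $\bk$ is at most $n^{-\Omega(1)}\mu_W(\bk)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\pi_i=\pi_i(\bk)$. By \eqref{eq:survival},
\[
\mu_W(\bk)=\prod_i\binom{n_i}{k_i}(\tau\pi_i)^{k_i}(1-\pi_i)^{n_i-k_i}.
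\]
For $\mu_S(\bk)$, replace $\tau\pi_i$ by $\tau q^t$, the probability that a member
has no attacker in the set. Centrality gives
$\binom{n_i}{k_i}\sim(\alpha_in)^{k_i}/k_i!$ and
$(1-\pi_i)^{n_i-k_i}\sim e^{-\nu_i(\bk)}$. This proves item 1.

Fix $S$ with profile $\bk$, and a disjoint set $D$ with profile $\bl$. We compare
the probability that $S\in\ad_X$ and $U(S)=S\cup D$ with the probability that
$S\in\stb_X$. Both are products over the arguments. In their ratio, a member of $D$
of level $i$ contributes $\pi_i/(1-\pi_i)\leq2L^3/n$. Consider a member of $S$ of
level $i$.
\begin{itemize}
\item If $X=W$, it must lie in $U(S\cup D)$, and it contributes
$\pi_i(\bk+\bl)/\pi_i(\bk)\leq\pi_i(\bl)$.
\item If $X=S$, it must have no attacker in $S$ and lie in $U(D)$, and it
contributes $\pi_i(\bl)$.
\end{itemize}
All other arguments contribute $1$. By Lemma~\ref{lem:basic}, the sum of the ratios
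over all $D$ is at most
\[
\sum_{0\leq j<h}(2L^3)^j+\sum_{j\geq h}\big(2L^3e^{-\delta t}\big)^j .
\]
The first sum is $L^{O(1)}$ and the second is $n^{-\Omega(1)}$, which proves item
2. Under the hypothesis of item 3, if $X=W$ and $D\neq\emptyset$, each member of
$S$ contributes at most $\theta$. The terms with $1\leq j<h$ then gain a factor
$\theta^t=n^{-\Omega(1)}$.
\end{proof}

\subsection{Concentration}
To prove that extensions exist, we count stable extensions, and also sets that fail
to be stable because of a single weakest argument. For $u\in\{0,1\}$, let
$Z_u(\bk)$ be the number of sets $S$ with profile $\bk$ such that $S\subseteq U(S)$
and $U(S)\setminus S$ consists of exactly $u$ arguments, all of level $1$.

\begin{lemma}[Second Moment]\label{lem:second}
Let $\bk=\bk(n)$ be central, and suppose that its least non-zero coordinate tends
to infinity. Then $\E Z_u(\bk)\sim\nu_1(\bk)^u\tau^{|\bk|}w(\bk)$. If this quantity
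tends to infinity, then w.h.p.\ $Z_u(\bk)=(1+o(1))\,\E Z_u(\bk)$.
\end{lemma}

\begin{proof}
Write $t=|\bk|$ and $Z=Z_u(\bk)$, and omit $\bk$ from the notation. Let $\Ev_S$ be
the event that $S$ is counted by $Z$. As in Lemma~\ref{lem:first},
\begin{equation}\label{eq:single}
\Prob(\Ev_S)\sim\nu_1^u\,e^{-\nu}\prod_{a\in S}\Prob(a\in U(S)),
\end{equation}
which gives the expectation. The event $\Ev_S$ depends only on the attacks from
$S$, so disjoint sets give independent events. Consider distinct intersecting sets
$S,S'$ with profile $\bk$. Put $I=S\cap S'$, $N=S'\setminus S$, $j=|I|$ and
$\ell=|N|=t-j$.

\emph{First case: $1\leq j\leq\sqrt L$.} Let
$\eta=q^{-\sqrt L}/(1-\rho)=n^{o(1)}$. An argument of $U(N)$ with no attacker in
$I$ lies in $U(S')$, so $\Prob(a\in U(N))\leq\eta\,\Prob(a\in U(S'))$ for every
$a$. Since $U(S')\subseteq U(N)$ and $N$ is disjoint from $S$,
\begin{equation}\label{eq:correlation}
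\Prob(a\in U(S)\cap U(S'))\leq\eta\,\Prob(a\in U(S))\,\Prob(a\in U(S')).
\end{equation}
For $a\notin S\cup S'$ of level $i$, the probability $z_a$ that
$a\in U(S)\cup U(S')$ therefore lies between $2\pi_i-\eta\pi_i^2$ and $2\pi_i$.
Thus $\sum_az_a=2\nu+o(1)=O(L^3)$. If $\Ev_S$ and $\Ev_{S'}$ both hold, at most two
of these independent events occur. This has probability at most
\[
\prod_a(1-z_a)\cdot\Big(1+\sum_a\frac{z_a}{1-z_a}\Big)^2\leq L^{O(1)}e^{-2\nu}.
\]
For $a\in S\setminus I$ we only require $a\in U(S)$, for $a\in N$ we only require
$a\in U(S')$, and for $a\in I$ we use \eqref{eq:correlation}. By \eqref{eq:single}
and $\nu_1\geq\alpha_1L^{-h}$, we obtain
\[
\Prob(\Ev_S\cap\Ev_{S'})\leq L^{O(1)}\eta^j\,\Prob(\Ev_S)\Prob(\Ev_{S'}).
\]
The fraction of sets $S'$ with profile $\bk$ that meet $S$ in $j$ arguments is at
most $(O(L^2/n))^j$. These pairs thus contribute at most
$(\E Z)^2L^{O(1)}\sum_{j\geq1}(O(\eta L^2/n))^j=o((\E Z)^2)$ to $\E[Z^2]$.

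\emph{Second case: $\sqrt L<j<t$.} We claim that, for a constant $\delta'>0$ and
every $a\in I$,
\begin{equation}\label{eq:loss}
\Prob\big(a\in U(S')\mid a\in U(S)\big)\leq e^{-\delta'\ell}.
\end{equation}
For $\ell\geq h$, this follows from $U(S')\subseteq U(N)$ and
Lemma~\ref{lem:basic}. For $\ell<h$, choose $b\in N$. By the hypothesis on $\bk$,
for large $n$ the set $I$ has at least $K$ members of the level of $b$. Hence
\[
\Prob(a\in U(S))=\Prob(a\in U(S'))\leq\Prob(a\in U(I\cup\{b\}))
\leq\theta\,\Prob(a\in U(I)).
\]
If $a\in U(I)\setminus U(S')$ and no member of $S\setminus I$ attacks $a$, then
$a\in U(S)\setminus U(S')$. These two conditions are independent, so
\[
\Prob(a\in U(S)\setminus U(S'))\geq q^h(1/\theta-1)\,\Prob(a\in U(S)).
\]
This proves \eqref{eq:loss}.

Now fix $S$, and condition on any value of $U(S)$ for which $\Ev_S$ holds. The
attacks on distinct arguments remain independent. For $a\in N$, the conditional
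probability that $a\in U(S')$ is at most $f(a)$, where $f(a)=1$ if $a\in U(S)$ and
$f(a)=\tau\pi_m/(1-\pi_m)$ otherwise. The function $f$ does not depend on $S'$, and
$\sum_{a\notin S}f(a)=O(L^3)$. The event $\Ev_{S'}$ requires $S'\subseteq U(S')$,
and there are at most $t^\ell$ choices of $S\setminus I$. So the conditional
expected number of sets $S'$ of the second case for which $\Ev_{S'}$ holds is at
most
\[
\sum_{\ell\geq1}\Big(t\cdot O(L^3)\cdot e^{-\delta'\sqrt L}\Big)^\ell=o(1).
\]
These pairs contribute $o(\E Z)$ to $\E[Z^2]$.

Altogether $\operatorname{Var}Z\leq(1+o(1))\E Z+o((\E Z)^2)$, and Chebyshev's
inequality concludes the proof.
\end{proof}

\section{Existence and Shape of Extensions}

\subsection{The Three Phases of the Strong Semantics}
The strong semantics depend on the position of $\beta=\alpha_m\tau$ with respect to
$1$ and to the constant
\[
\beta^*=\frac{e^{x_*-1}}{x_*},\qquad\text{where }x_*=\frac{\ln(1/q)}{p}.
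\]
To explain this constant, let $\varphi(x)=xe^{1-x}$. This function increases on
$(0,1]$ up to $\varphi(1)=1$, and then decreases. We have $qx_*<1<x_*$ and
$\varphi(qx_*)=\varphi(x_*)=1/\beta^*$. In particular $\beta^*>1$. For $t\in\T$,
put
\[
x_t=\lambda_t/t,\qquad G_t=(\beta\varphi(x_t))^t,\qquad G=\max_{t\in\T}G_t .
\]
The profile $t\be_m$ has $P_i=1$ for all $i$, so it is central. By Stirling's
formula,
\begin{equation}\label{eq:top}
M_t:=\tau^tw(t\be_m)=\beta^t\Po(\lambda_t;t)\sim G_t/\sqrt{2\pi t}.
\end{equation}
We first show that the other profiles are negligible.

\begin{lemma}\label{lem:strong}
Among the sets with a central profile, the expected number of
\begin{enumerate}
\item strong stable extensions is $o(1+G)$;
\item strongly admissible sets is at most $L^{O(1)}G+o(1)$;
\item strongly admissible sets with a member of level less than $m$ is $o(1+G)$.
\end{enumerate}
\end{lemma}

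\begin{proof}
Fix $t\in\T$ and apply Lemma~\ref{lem:first}. If $\lambda_t<\sqrt L$, the
multinomial theorem bounds the sum of $\mu_S(\bk)$ over the central profiles of
size $t$ by $(1+o(1))(\tau\lambda_t)^t/t!$. This is less than $1/n$ for large $n$.

Suppose that $\lambda_t\geq\sqrt L$. If $k_m=t-j$, then $P_m(\bk)\geq1+rj$, so
$\nu(\bk)\geq\lambda_t(1+\alpha_mrj)$. The sum of $\mu_S(\bk)$ over the central
profiles of size $t$ other than $t\be_m$ is therefore at most
\[
(1+o(1))\,M_t\sum_{j\geq1}\binom tj\Big(\frac{1-\alpha_m}{\alpha_m}\Big)^j
e^{-\alpha_mr\lambda_tj}\leq M_t\,e^{-\Omega(\sqrt L)}.
\]
Finally $\mu_S(t\be_m)\sim M_t$, and $\sum_{t\in\T}M_t=O(GL^{-1/2}\log L)$ by
\eqref{eq:top}. This proves item 1. By Lemma~\ref{lem:first}, passing from stable
to admissible sets costs a factor $L^{O(1)}$, which gives items 2 and 3.
\end{proof}

\begin{proposition}[Phases of the Strong Semantics]\label{prop:strong}\
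\begin{enumerate}
\item Let $m\geq1$. The event $\stb_S\neq\emptyset$ fails w.h.p.\ if $\beta\leq1$,
oscillates if $1<\beta\leq\beta^*$, and holds w.h.p.\ if $\beta>\beta^*$.
\item Let $m\geq2$. The event $\ad_S\neq\{\emptyset\}$ fails w.h.p.\ if $\beta<1$,
oscillates if $1\leq\beta<\beta^*$, and holds w.h.p.\ if $\beta\geq\beta^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:central} and~\ref{lem:strong}, w.h.p.\ $\stb_S=\emptyset$ if
$G=O(1)$, and w.h.p.\ $\ad_S=\{\emptyset\}$ if $G\leq n^{-\Omega(1)}$.

For the other direction, take $t\in\T$ with $x_t=\Theta(1)$. By
Lemma~\ref{lem:second} and \eqref{eq:top},
\begin{equation}\label{eq:Z}
\E Z_0(t\be_m)=\Theta(G_t/\sqrt L),\qquad \E Z_1(t\be_m)=\Theta(G_t\sqrt L).
\end{equation}
A weakly conflict-free set within level $m$ is strongly conflict-free. So
$Z_0(t\be_m)$ counts strong stable extensions. If $m\geq2$, every set $S$ counted
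by $Z_1(t\be_m)$ is strongly admissible: a member of $S$ has at most one attacker
in $U(S)$, and this attacker has strength $s_1<s_m$. By Lemma~\ref{lem:second},
w.h.p.\ $\stb_S\neq\emptyset$ if $G_t\geq n^{\Omega(1)}$, and w.h.p.\
$\ad_S\neq\{\emptyset\}$ if $m\geq2$ and $G_t=\Omega(1)$.

It remains to estimate $G_t$. As $t$ runs through $\T$, $x_t$ decreases from a
value tending to infinity to a value tending to zero, and
$x_{t+1}=qx_t(1+O(1/L))$.
\begin{itemize}
\item For every $n$ and $t$ we have $G_t\leq\beta^t$. This proves both claims of
failure w.h.p.
\item For every $n$, the first $t\in\T$ with $x_t\leq x_*$ satisfies
$x_t\geq qx_*(1-O(1/L))$. Hence $G_t=\Omega((\beta/\beta^*)^t)$. This proves both
claims of existence w.h.p.
\item Along $n=\lfloor tq^{-t}\rfloor$ we have $x_t=1+O(1/n)$, so
$G_t\sim\beta^t$. The upper limit of the probability is thus $1$ when $\beta>1$ in
item 1, and when $\beta\geq1$ in item 2.
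\item Take any sequence of values of $n$ for which some $t\in\T$ has
$x_t=x_*(1+O(1/L))$, for instance $n=\lfloor x_*tq^{-t}\rfloor$. Then
$x_{t+1}=qx_*(1+O(1/L))$. So every $t'\in\T$ satisfies
$\varphi(x_{t'})\leq(1+O(1/L))/\beta^*$, and $G_{t'}=O((\beta/\beta^*)^{t'})$.
Along this sequence the probability tends to $0$ when $\beta\leq\beta^*$ in item 1,
and when $\beta<\beta^*$ in item 2.\qedhere
\end{itemize}
\end{proof}

\begin{example}
Choose uniformly a StrAF on $n$ arguments with strengths in $\{1,2\}$ and no
self-attacks, and let $\oplus=\sum$. Here $p=\alpha_2=1/2$ and $\rho=0$, so
$\beta=1$. W.h.p.\ there is no strong stable extension, while the existence of a
non-empty strong preferred extension oscillates. Its probability tends to $1$ along
$n=t2^t$, and to $0$ along $n=\lfloor t2^t\ln4\rfloor$.
\end{example}

Even in the phase where strong stable extensions exist, they are exceptional among
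the strong preferred extensions.

\begin{proposition}[Typical Strong Extensions]\label{prop:typical-strong}
Let $m\geq2$ and $\beta>\beta^*$. W.h.p., all but a fraction $o(1)$ of the strong
preferred extensions contain only arguments of strength $s_m$ and are not stable.
\end{proposition}

\begin{proof}
The previous proof gives $G\geq n^{\Omega(1)}$. Choose $t$ with $G_t=G$. Then
$\varphi(x_t)>1/\beta$, so $x_t=\Theta(1)$. By \eqref{eq:Z} and
Lemma~\ref{lem:second}, w.h.p.\ $Z_1(t\be_m)=\Theta(G\sqrt L)$.

Let $S$ be counted by this variable, with $U(S)=S\cup\{v\}$. Any strongly
conflict-free superset of $S$ lies within $U(S)$. So $S$ is a strong preferred
extension as soon as $v$ attacks one of its members. The attacks from $v$ are
independent of those from $S$, so the expected number of sets for which this fails
is $q^t\,\E Z_1(t\be_m)$. Hence w.h.p.\ $|\pr_S|=\Omega(G\sqrt L)$. The claim now
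follows from Lemma~\ref{lem:central}, items 1 and 3 of Lemma~\ref{lem:strong}, and
Markov's inequality.
\end{proof}

\subsection{The Threshold of the Weak Semantics}
The oscillation has a simple cause. A stable extension must balance its size
against the expected number of arguments it leaves undefeated, but each new member
multiplies that number by $q$. This step can be too coarse. The weak semantics
allow a finer one: exchanging a strongest member for a weaker one keeps the size
fixed, and can change $P_m$ by a factor close to $1$.

We use the following standard bounds, for $\nu>0$ and integers $j\geq1$:
\begin{equation}\label{eq:poisson}
\frac{1}{e\sqrt j}\,e^{-(j-\nu)^2/\nu}\leq\Po(\nu;j)\leq
\frac1{\sqrt j}\,e^{-(\sqrt j-\sqrt\nu)^2}.
\end{equation}
They follow from Stirling's bounds and
$(\sqrt j-\sqrt\nu)^2\leq j\ln(j/\nu)-j+\nu\leq(j-\nu)^2/\nu$. Define recursively
\[
d_i=1+\max_{\bc\in C_i}\sum_{j<i}c_jd_j,\qquad\text{and put }\Lambda=L^{1/d_m}.
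\]
We have $1=d_1<d_2<\dots<d_m$, because $\be_{i-1}\in C_i$. For $y\to\infty$, if
$k_j=O(y^{d_j})$ for all $j<i$, then $P_i(\bk)=O(y^{d_i-1})$. The same holds with
$\Omega$ in place of $O$.

\begin{lemma}[Likely Profiles]\label{lem:likely}
Fix $B>0$. Every central profile with $w(\bk)\geq e^{-B\Lambda}$ satisfies
$k_i=\Theta(\Lambda^{d_i})$ for all $i$, with constants that depend on $B$.
\end{lemma}

\begin{proof}
This is immediate for $m=1$, so let $m\geq2$ and $\lambda=\lambda_{|\bk|}$. Each
factor of $w(\bk)$ is at least $e^{-B\Lambda}$. By \eqref{eq:poisson}, or directly
if $k_i=0$, we get $(\sqrt{k_i}-\sqrt{\nu_i})^2\leq B\Lambda$. Hence
\begin{equation}\label{eq:close}
k_i\leq2\nu_i+2B\Lambda\qquad\text{and}\qquad\nu_i\leq2k_i+2B\Lambda .
\end{equation}

We start with the upper bounds. Suppose that
$\lambda\geq4B\Lambda/\min_i\alpha_i$. Then $\nu_i\geq4B\Lambda$, so
$k_i\geq\nu_i/4=\alpha_i\lambda P_i(\bk)/4$ for all $i$. By induction
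$k_i=\Omega(\lambda^{d_i})$, and $k_m\leq2L$ yields $\lambda=O(\Lambda)$. So
$\lambda=O(\Lambda)$ in all cases. A second induction, using \eqref{eq:close},
gives $P_i(\bk)=O(\Lambda^{d_i-1})$ and $k_i=O(\Lambda^{d_i})$ for all $i$. In
particular $k_m=|\bk|-o(L)\sim\Lambda^{d_m}$.

Now suppose that $k_i=\Omega(\Lambda^{d_i})$ for some $i\geq2$. Since $d_i\geq2$,
\eqref{eq:close} gives $\alpha_i\lambda P_i(\bk)=\Omega(\Lambda^{d_i})$. With the
upper bounds, this forces $\lambda=\Omega(\Lambda)$ and
$P_i(\bk)=\Omega(\Lambda^{d_i-1})$. So the term of $P_i$ indexed by some
$\bc\neq\mathbf0$ is $\Omega(\Lambda^{d_i-1})$. Choose $j<i$ with $c_j\geq1$. The
same term is $O(\Lambda^{d_i-1}k_j/\Lambda^{d_j})$, whence
$k_j=\Omega(\Lambda^{d_j})$.

Starting from $i=m$ and repeating this step, we reach $k_1=\Omega(\Lambda)$. An
induction on $i=2,\dots,m$ now gives $\nu_i=\Omega(\Lambda^{d_i})$ and
$k_i\geq\nu_i/2-B\Lambda=\Omega(\Lambda^{d_i})$.
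\end{proof}

\begin{proposition}[Threshold of the Weak Semantics]\label{prop:weak}\
\begin{enumerate}
\item If $m\geq1$ and $\rho\geq p$, then w.h.p.\ $\ad_W=\{\emptyset\}$.
\item If $m\geq2$ and $\rho<p$, then $\gamma>0$, and w.h.p.\
\[
n^\gamma e^{-O(\sqrt L\log L)}\leq|\stb_W|\leq|\pr_W|\leq|\co_W|\leq|\ad_W|
\leq n^\gamma L^{O(1)}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:central}, only central profiles need to be considered.

1. Here $\tau\leq1$. By Lemma~\ref{lem:first}, the profiles with
$w(\bk)<e^{-\Lambda}$ contribute at most $L^{O(1)}e^{-\Lambda}=o(1)$ to the
expected number of weakly admissible sets. By Lemma~\ref{lem:likely}, each
remaining profile has $k_m=\Omega(L)$ and all its coordinates at least $K$. By
items 1 and 3 of Lemma~\ref{lem:first}, it contributes at most $(1+o(1))w(\bk)$.

Fix the size $t$ of such a profile. Then $k_m$ is determined by
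$k_1,\dots,k_{m-1}$, and the last factor of $w(\bk)$ is $O(L^{-1/2})$ by
\eqref{eq:poisson}. The product of the other factors is a probability distribution
on $(k_1,\dots,k_{m-1})$, so its sum is at most $1$. The total contribution is thus
$O(|\T|L^{-1/2})=o(1)$.

2. The upper bound follows from Lemma~\ref{lem:first}, the bound $w(\bk)\leq1$ and
Markov's inequality. The middle inequalities come from \eqref{eq:inclusions}. For
the lower bound, we construct a profile $\bk=j\be_{m-1}+(t-j)\be_m$. Let $g$ be the
largest integer with $g\be_{m-1}\in C_m$, so that $1\leq g<h$. For such a profile,
$P_i(\bk)=1$ for $i<m$, and
\[
P_m(\bk)=Q(j):=\sum_{c=0}^g\binom jcr^c .
\]
The function $Q$ is increasing, with $Q(j)=\Theta(j^g)$ and
$Q(j+1)/Q(j)=1+O(1/j)$.

Put $j_0=\lfloor\sqrt L\rfloor$. Choose $t$ such that
$qL<\alpha_m\lambda_tQ(j_0)\leq L$. Then $\lambda_t=\Theta(L^{1-g/2})$ and
$t=L+O(\log L)$. Let $j\geq j_0$ be the least integer with
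$\alpha_m\lambda_tQ(j)\geq L$. Then $j=\Theta(\sqrt L)$, both $\nu_m$ and $k_m$ are
$L+O(\sqrt L)$, and $\bk$ is central.

By \eqref{eq:poisson}, the last factor of $w(\bk)$ is $\Omega(L^{-1/2})$. The
product of the other factors is
\[
e^{-(1-\alpha_m)\lambda_t}\,\frac{(\alpha_{m-1}\lambda_t)^j}{j!}
\geq e^{-O(\sqrt L\log L)}.
\]
Hence $\tau^tw(\bk)\geq n^\gamma e^{-O(\sqrt L\log L)}$, which tends to infinity.
Lemma~\ref{lem:second} with $u=0$ concludes the proof.
\end{proof}

Neither the threshold nor the exponent $\gamma$ depends on the strengths, on their
probabilities, or on $\oplus$. We now describe the extensions themselves for
$\oplus=\sum$ and $s_i=i$. In this case $C_i=\{\bc\mid\sum_jjc_j<i\}$, and $d_i=i$
by induction. We need a profile of larger weight than the one above. We obtain it
by correcting, at each level, the rounding error made at the previous level.

\begin{lemma}\label{lem:tuning}
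Let $m\geq2$, $\oplus=\sum$ and $s_i=i$ for all $i$. For all large $n$, there is a
central profile $\bk$ with $k_i=\Theta(\Lambda^i)$ for all $i$ and
$w(\bk)\geq e^{-O(\Lambda)}$.
\end{lemma}

\begin{proof}
Choose $t$ such that $\lambda=\lambda_t$ lies in $[\Lambda,\Lambda/q)$. Then
$t\sim L=\Lambda^m$. We regard $P_j$ as a polynomial in real variables
$y_1,\dots,y_{j-1}$. Its terms are positive and non-decreasing when all variables
are at least $m$. If $y_l=\Theta(\Lambda^l)$ for all $l<j$, then
\begin{equation}\label{eq:derivative}
P_j=\Theta(\Lambda^{j-1})\qquad\text{and}\qquad
\frac{\partial P_j}{\partial y_l}=\Theta(\Lambda^{j-1-l})\quad(l<j).
\end{equation}
The upper bounds hold term by term. The lower bounds come from the terms indexed by
$(j-1)\be_1$ and $\be_l+(j-1-l)\be_1$.

Suppose that integers $k_l=\Theta(\Lambda^l)$ have been chosen for $l<i$. For a
real $x$, set $y_l=k_l$ for $l<i$, $y_i=x$, and
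$y_j=\alpha_j\lambda P_j(y_1,\dots,y_{j-1})$ for $j>i$. Let $F_i(x)=\sum_jy_j$. On
any range $x=\Theta(\Lambda^i)$, \eqref{eq:derivative} and the chain rule give, by
induction on $j\geq i$, that $y_j=\Theta(\Lambda^j)$ and
$dy_j/dx=\Theta(\Lambda^{j-i})$. Thus $F_i'(x)=\Theta(\Lambda^{m-i})$ on that
range.

We construct successively reals $\xi_i=\Theta(\Lambda^i)$ with $F_i(\xi_i)=t$, and
set $k_i=\lfloor\xi_i\rfloor$. First let $i=1$ and $x=\zeta\Lambda$, where
$\zeta>0$ is fixed and $n$ is large. If $\zeta\leq1$, induction gives
$y_j=O(\zeta\Lambda^j)$ for all $j$. For any $\zeta$, the inequalities
$y_{j+1}\geq\alpha_{j+1}\lambda ry_j$ give $y_m=\Omega(\zeta\Lambda^m)$. In both
estimates the constants are independent of $\zeta$. So $F_1(\zeta\Lambda)<t$ for a
small constant $\zeta$, and $F_1(\zeta\Lambda)>t$ for a large one. Continuity
provides $\xi_1$.

Given $\xi_i$ and $k_i$ with $i<m$, let
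$\nu_{i+1}=\alpha_{i+1}\lambda P_{i+1}(k_1,\dots,k_i)=\Theta(\Lambda^{i+1})$. Then
$F_{i+1}(\nu_{i+1})=F_i(k_i)$, and this value lies between $t-O(\Lambda^{m-i})$ and
$t$. On $[\nu_{i+1},2\nu_{i+1}]$, an interval of length $\Omega(\Lambda^2)$, we
have $F_{i+1}'=\Omega(\Lambda^{m-i-1})$. So there is
$\xi_{i+1}=\nu_{i+1}+O(\Lambda)$ with $F_{i+1}(\xi_{i+1})=t$.

Since $F_m(x)=k_1+\dots+k_{m-1}+x$, the number $\xi_m$ is an integer, and
$|\bk|=t$. Therefore $\nu_i(\bk)=\Theta(\Lambda^i)$ and
$k_i=\nu_i(\bk)+O(\Lambda)$ for all $i$, including $i=1$. The profile is central,
and \eqref{eq:poisson} gives $w(\bk)\geq e^{-O(\Lambda)}$.
\end{proof}

\begin{proposition}[Typical Weak Extensions]\label{prop:typical-weak}
Let $m\geq2$, $\oplus=\sum$, $s_i=i$ for all $i$, and $\rho<p$. W.h.p., all but a
fraction $o(1)$ of the weakly admissible sets are weak stable extensions that
contain $\Theta((\log n)^{i/m})$ arguments of strength $i$, for each
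$i=1,\dots,m$. The same holds among the weak complete, preferred and stable
extensions.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:second} and~\ref{lem:tuning}, there is a constant $B_0>0$ such
that w.h.p.\ $|\stb_W|\geq H:=n^\gamma e^{-B_0\Lambda}$. Let $B=B_0+1$. By
Lemma~\ref{lem:first}, the expected number of weakly admissible sets with a central
profile such that $w(\bk)<e^{-B\Lambda}$ is at most
$n^\gamma L^{O(1)}e^{-B\Lambda}=o(H)$.

By Lemma~\ref{lem:likely}, the other central profiles have the announced form. By
item 3 of Lemma~\ref{lem:first}, the expected number of members of
$\ad_W\setminus\stb_W$ with such a profile is at most $n^{\gamma-\Omega(1)}$. This
is $o(H)$, since $\Lambda=o(L)$. By Lemma~\ref{lem:central} and Markov's
inequality, w.h.p.\ there are only $o(H)$ exceptions in $\ad_W$. By
\eqref{eq:inclusions}, they are a fraction $o(1)$ of each of the four families.
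\end{proof}

Table~\ref{tab:summary} collects the existence results of
Propositions~\ref{prop:strong} and~\ref{prop:weak}.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
Event & Fails w.h.p. & Oscillates & Holds w.h.p.\\ \hline
$\stb_S\neq\emptyset$ & $\beta\leq1$ & $1<\beta\leq\beta^*$ & $\beta>\beta^*$\\
$\ad_S\neq\{\emptyset\}$ & $\beta<1$ & $1\leq\beta<\beta^*$ & $\beta\geq\beta^*$\\
$\stb_W\neq\emptyset$ & $\rho\geq p$ & never & $\rho<p$\\
$\ad_W\neq\{\emptyset\}$ & $\rho\geq p$ & never & $\rho<p$
\end{tabular}
\caption{Existence of extensions for $m\geq2$ and $\oplus$ satisfying (A1)--(A3),
where $\beta=\alpha_m(1-\rho)/(1-p)$. The rows for $\ad_X$ also describe the
existence of non-empty complete and preferred extensions.\label{tab:summary}}
\end{table}

\subsection{Comparison with Dung's Frameworks}
For $m=1$ every attack succeeds, and both variants reduce to Dung's semantics. Then
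$\beta=\tau$, and Propositions~\ref{prop:strong} and~\ref{prop:weak} describe dense
random argumentation frameworks with self-attacks. A stable extension exists
w.h.p.\ if $\rho<1-q\beta^*$, its existence oscillates if $1-q\beta^*\leq\rho<p$,
and w.h.p.\ only the empty set is admissible if $\rho\geq p$. Since
$1/\beta^*=\varphi(qx_*)>\varphi(q)>q$, the first case includes $\rho=0$, which is
the theorem of \cite{Vega90}.

Thus, for $1-q\beta^*\leq\rho<p$, a random graph may fail to have a stable
extension although the same graph with random strengths has polynomially many weak
stable extensions. This effect comes from accrual. It disappears for
$\oplus=\max$, which violates (A3) and only cancels attacks on stronger arguments.

\begin{proposition}[Role of Accrual]\label{prop:max}
Let $m\geq2$, $\oplus=\max$ and $1-q\beta^*\leq\rho<p$. The probability that
$\stb_W\neq\emptyset$ has lower limit $0$.
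\end{proposition}

\begin{proof}
An accrual now defeats a target of level $m$ iff it has a member of level $m$. So
the members of level $m$ of a weak stable extension form a stable extension of the
framework induced by that level. This framework follows our model with one level,
$n_m$ arguments and $\beta=\tau\leq\beta^*$. Along
$n=\lfloor x_*tq^{-t}/\alpha_m\rfloor$ we have $n_mq^t/t=x_*(1+O(1/t))$. By the
last case in the proof of Proposition~\ref{prop:strong}, w.h.p.\ it has no stable
extension.
\end{proof}

\section{Consequences for Experimental Evaluation}
\paragraph{Benchmark Generation}
The Erd\H{o}s--R\'enyi instances of \cite{Bacquey22} use the sum,
$p\in\{0.1,0.5\}$ and random strengths in $\{1,\dots,20\}$, which we take to be
uniform. As described there, the generator treats all pairs of $\A\times\A$ alike,
so $\rho=p$. By Proposition~\ref{prop:weak}, w.h.p.\ there is then no stable
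extension, and the empty set is the only complete or preferred extension, in both
variants. No other constant value of $p\in(0,1)$ avoids this.

If self-attacks are omitted, then $\gamma=1$ and $\beta\in\{1/18,1/10\}$. The
strong semantics still accept no argument w.h.p. The weak semantics have
$n^{1+o(1)}$ stable extensions, almost all of them with $\Theta((\log n)^{i/20})$
members of strength $i$. To obtain non-empty strongly admissible sets w.h.p.\
without self-attacks, one needs $\alpha_m\geq q\beta^*$. This bound is about
$0.531$ for $p=0.5$ and $0.901$ for $p=0.1$.

These statements are asymptotic, and we make no claim about the sizes tested in
\cite{Bacquey22}. For $n=250$ and $p=0.1$, for instance, $L\approx52$ is not small
compared with $n$.

\paragraph{Cost of Enumeration}
The model also limits how hard its instances can be.

\begin{proposition}[Enumeration]
There is an algorithm that lists $\ad_X$, $\co_X$, $\pr_X$ and $\stb_X$ for both
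variants, and that w.h.p.\ runs in time $n^{O(\log n)}$ on the random StrAF.
\end{proposition}

\begin{proof}
Generate the weakly conflict-free sets by increasing size, and stop at the first
size for which there is none. By Lemma~\ref{lem:central}, w.h.p.\ this size is at
most $L+O(\log L)$, so $n^{O(\log n)}$ sets are examined. The sets $C_i$ are fixed
and finite, so $U$ is computable in polynomial time. Admissibility, completeness
and stability can therefore be tested in polynomial time. The preferred extensions
are found by comparing the admissible sets pairwise.
\end{proof}

\section{Conclusion}
We have determined when dense random StrAFs with a fixed finite distribution of
strengths have stable extensions and non-empty admissible sets. The strong and weak
variants share their known worst-case bounds in \cite{Bacquey22}, but they differ
on typical instances. The strong semantics need a large enough proportion of
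strongest arguments, and pass through a phase with no limiting probability. With at
least two strengths and an operator satisfying (A1)--(A3), the weak semantics have
a single threshold at $\rho=p$. For the sum, strengths $1,\dots,m$ with $m\geq2$,
and $\beta>\beta^*$, both kinds of stable extensions exist w.h.p. Almost all weak
preferred extensions are then stable, and almost no strong preferred extension is.

Several questions remain. We have described typical weak extensions only for the
sum and strengths $1,\dots,m$. With large gaps between strengths, the corrections
of Lemma~\ref{lem:tuning} become more costly, and other profiles may dominate. Our
proofs also do not cover attack probabilities that tend to zero, or unbounded
strengths. Finally, we do not know whether a weak stable extension can be found
w.h.p.\ in polynomial time when $\rho<p$.

\end{document}
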